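# The Deterministic Newton Complexity of Monotone Affine Variational Inequalities over Any Regular Cone, up to a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a positive semi-definite matrix $M$, a vector $q$, and a set $X=\{x\mid b-Ax\in K,\ Bx=d\}$, where $K$ is a closed pointed convex cone with nonempty interior, the monotone affine variational inequality asks for $x\in X$ with
$$(Mx+q)^T(y-x)\ge 0$$
for every $y\in X$. We count the Newton systems that a deterministic algorithm must solve when it knows $K$ and a strictly feasible starting point but has no other access to the data. All other computation is free. We define a number $\tau(K)$ by inscribing a polar pair of ellipsoids in $K$ and its dual. After a centering stage, $O(\tau(K))$ systems suffice for each digit of accuracy, and no barrier is used. Conversely, every such cone has an interior point from which halving the complementarity gap takes $\Omega(\sqrt{\tau(K)})$ systems, for any starting multiplier and even when $M=0$. Thus $\tau(K)$ determines the cost of halving the gap up to a square. Neither exponent can be improved.

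## 1. Introduction

This paper asks how many Newton systems are needed to solve a monotone affine variational inequality, and which feature of the constraints decides that number. Let $K\subset\mathbb R^m$ be a *regular* cone, that is, a closed pointed convex cone with nonempty interior. Let $K^*$ be its dual, and let
$$X=\{x\in\mathbb R^n\mid b-Ax\in K,\ Bx=d\}.$$
For a positive semi-definite matrix $M$, not necessarily symmetric, we seek $x\in X$ with
$$\text{(AVI)}\qquad (Mx+q)^T(y-x)\ge0\quad\text{for every } y\in X .$$
Cao and Ferris [5] treat the case $K=\mathbb R^m_+$. As they do, we assume that
$$\begin{pmatrix}0&-B\\ B^T&M\\ 0&-A\end{pmatrix}\quad\text{has full column rank,}\tag{1.1}$$
and we eliminate the free variables. What remains is the affine relation
$$T=\{(v,u)\mid v=b-Ax,\ Bx=d,\ Mx+q+A^Tu+B^Ts=0\text{ for some }x,s\}.$$

The *gap* of $z=(v,u)$ is $g(z)=u^Tv$. A point of $T$ is *feasible* if it lies in $K\times K^*$, and *strictly feasible* if it lies in the interior of that cone. A feasible $z$ gives an $x\in X$ with $(Mx+q)^T(y-x)\ge-g(z)$ for all $y\in X$. Two points of $T$ satisfy
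$$g(z-z')=(x-x')^TM(x-x')\ge0,\tag{1.2}$$
so $g$ is convex on $T$.

A *Newton system* is specified by a positive definite matrix $H$ and a vector $r$. Its solution is the point
$$(v,u)\in T\quad\text{with}\quad u+Hv=r.\tag{1.3}$$
Together with the equations defining $T$, this is a square linear system. It is nonsingular by (1.1) and (1.2). The algorithm of [5] takes $H$ diagonal, and barrier methods take a multiple of a Hessian. We allow $H$ to be dense and nonsymmetric.

An *algorithm* knows $K$ and one strictly feasible point $z^0=(v^0,u^0)$. It chooses pairs $(H,r)$ deterministically and adaptively, and receives the exact solutions $(v,u)$ of (1.3). It learns nothing else about the data. Let $Q(v^0,u^0)$ be the least number of Newton systems with which some algorithm, for every $T$ containing $z^0$, outputs a feasible point with gap at most $g(z^0)/2$. The *Newton complexity* of the cone is
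$$Q(K)=\sup_{v\in\operatorname{int}K}\ \inf_{u\in\operatorname{int}K^*}Q(v,u).$$
The infimum lets the designer choose any notion of a centered start, such as $u=-F'(v)$ for a barrier $F$.

We compare $Q(K)$ with a geometric quantity. Let $\mathcal E$ be the set of pairs $(v,u)$ for which some symmetric positive definite $H$ satisfies
$$v+\{y\mid y^THy\le1\}\subset K,\qquad u+\{y\mid y^TH^{-1}y\le1\}\subset K^*.\tag{1.4}$$
Define
$$\tau(v)=\min\{u^Tv\mid (v,u)\in\mathcal E\},\qquad \tau(K)=\sup_{v\in\operatorname{int}K}\tau(v).$$
To measure how badly a start is centered, let $\chi(z^0)$ be the least $\chi$ such that $\chi u^0-u\in K^*$ whenever $u\in K^*$ and $u^Tv^0\le g(z^0)$. For the orthant, $\mathcal E$ consists of the positive pairs with $u_iv_i\ge1$ for all $i$, so $\tau(K)=m$. In that case $\chi(z)=u^Tv/\min_iu_iv_i$.

**Theorem 1.1.** *Let $K$ be any regular cone. In the model just described, the following hold with absolute constants.*

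*(a) From any strictly feasible $z^0$, and for any $0<\varepsilon\le\frac12$, a feasible point with gap at most $\varepsilon g(z^0)$ can be found with $O(\tau(K)\log(\chi(z^0)/\varepsilon))$ Newton systems. Only $O(\log(\chi(z^0)/\varepsilon))$ different matrices $H$ occur.*

*(b) For all $v\in\operatorname{int}K$ and $u\in\operatorname{int}K^*$, we have $Q(v,u)>10^{-8}\sqrt{\tau(v)}$. This holds even if it is known that $M=0$.*

*(c) We have*
$$10^{-8}\sqrt{\tau(K)}\ \le\ Q(K)\ \le\ \lceil2^{13}\tau(K)\rceil .$$
*Each bound is attained, up to a constant factor, by a family of cones with $\tau(K)\to\infty$.*

In particular, the Newton complexity of a family of cones is bounded independently of the dimension if and only if $\tau$ is. Moreover, a single algorithm uses $O(Q(K)^2)$ systems per digit on every cone.

The theorem counts Newton systems only. Our algorithm also projects onto $\mathcal E$ and finds matrices satisfying (1.4). These operations do not involve the data, but we claim no bound on their cost. The lower bound concerns deterministic algorithms and one halving of the gap.

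For the orthant, $O(\sqrt m)$ systems per digit suffice by [5], which adapts the method of Kojima, Mizuno and Yoshise [10]. Nesterov and Nemirovskii [13] obtain $O(\sqrt\nu)$ from a self-concordant barrier with parameter $\nu$. Primal-dual scalings for general cones, built from barriers, are studied in [17] and [6]. Smaller counts are known for special problems, notably $\ell_p$ regression [4, 1] and M-matrices [18]. The lower bounds in [16] and [2] restrict the steps or the trajectory of the method. We know of no published bound that applies to all algorithms in the above model on an arbitrary cone.

Several of our tools are borrowed. The parameter $\tau$ is a conic analogue of the norm of factorization through a Hilbert space [14], and Lemma 4.3 follows John's argument for extremal ellipsoids [9]. Our inner iteration is modeled on Douglas–Rachford splitting [7] and optimistic gradient steps [15]. The lower bound uses a resisting oracle in the sense of [12]; see [11] for such an argument with matrix-vector products.

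The proof has four steps.

Step 1: Show that $\mathcal E$ is convex, and bound its support function in terms of $\tau(K)$ (Section 2).

Step 2: Follow shrinking multiples of $\mathcal E$ in place of a central path (Section 3).

Step 3: Extract two families of contact vectors from an optimal pair of ellipsoids (Section 4).

Step 4: Use these vectors to answer each Newton system so that the directions revealed cannot reduce the gap by much (Section 4).

Appendices A and B give the two extremal families of cones. Appendix C contains the matrix estimates used in Step 4.

Our notation is as follows. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. For symmetric positive definite $H$, put $\|y\|_H=(y^THy)^{1/2}$. The relation $y\le_Ky'$ means $y'-y\in K$. The positive and negative parts of a number $t$ are $t^+$ and $t^-$.

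## 2. A Convex Substitute for the Central Path

By duality, (1.4) is equivalent to
$$\|y\|_{H^{-1}}\le v^Ty\quad(y\in K^*),\qquad \|y\|_H\le u^Ty\quad(y\in K).\tag{2.1}$$
Every $v\in\operatorname{int}K$ occurs in some pair of $\mathcal E$, and so does every $u\in\operatorname{int}K^*$. Also
$$\mathcal E\subset K\times K^*,\qquad \mathcal E+(K\times K^*)\subset\mathcal E.\tag{2.2}$$
Hence $\kappa\mathcal E\subset\mathcal E$ for $\kappa\ge1$. All our definitions are preserved by a change of coordinates $(v,u)\mapsto(Cv,C^{-T}u)$.

Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$. The unit Dikin ellipsoids of $F$ and its conjugate lie in $K$ and $K^*$ [13]. This says that (1.4) holds with $u=-F'(v)$ and $H=F''(v)$. Since $u^Tv=\nu$, we get
$$\tau(K)\le\nu.\tag{2.3}$$
Every regular cone in $\mathbb R^m$ has such a barrier with $\nu\le m$ [8], so $\tau(K)$ is finite.

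The matrix in (1.4) varies with the point. Nevertheless, the matrix geometric mean (see [3]) gives the following.

**Lemma 2.1.** *The set $\mathcal E$ is closed and convex.*

*Proof.* Take a convergent sequence in $\mathcal E$, with matrices $H_k$. Since $K$ and $K^*$ span $\mathbb R^m$, (2.1) bounds both $H_k$ and $H_k^{-1}$. A subsequence of $H_k$ therefore has a positive definite limit, and (2.1) passes to the limit. Thus $\mathcal E$ is closed.

It remains to consider midpoints. Let $(v_i,u_i)\in\mathcal E$ have matrices $H_i$, for $i=1,2$. Write $H_i=C^TD_iC$ with $D_i$ diagonal, and put $H=C^T(D_1D_2)^{1/2}C$. The Cauchy–Schwarz inequality gives
$$\|y\|_H^2\le\|y\|_{H_1}\|y\|_{H_2},\qquad \|y\|_{H^{-1}}^2\le\|y\|_{H_1^{-1}}\|y\|_{H_2^{-1}}.$$
By the arithmetic-geometric mean inequality, $H$ satisfies (2.1) at the midpoint. □

Closedness also shows that the minimum defining $\tau(v)$ is attained. The next inequality drives the algorithm.

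**Lemma 2.2.** *For every $w=(w_1,w_2)\in\mathbb R^m\times\mathbb R^m$,*
$$\inf_{z\in\mathcal E}w^Tz\le\tau(K)+g(w).$$

*Proof.* If $w_2\notin K$, the infimum is $-\infty$ by (2.2). Otherwise fix $v'\in\operatorname{int}K$, and let $v=w_2+\epsilon v'$ with $\epsilon>0$. Choose $u$ with $(v,u)\in\mathcal E$ and $u^Tv\le\tau(K)$. Then
$$w_1^Tv+w_2^Tu\le g(w)+\epsilon w_1^Tv'+\tau(K).$$
Let $\epsilon\to0$. □

A theme of [5] is that a problem should be solved in its own form, without artificial variables. We record that such variables can never lower $\tau$.

**Corollary 2.3.** *We have $\tau(K^*)=\tau(K)$. If a regular cone $K$ is a linear image of $K'\cap L$, where $K'$ is regular and $L$ is a subspace, then $\tau(K)\le\tau(K')$.*

*Proof.* Fix $u^0\in\operatorname{int}K^*$, and minimize $v^Tu^0$ over $(v,u)\in\mathcal E$ subject to $u=u^0$. The point $u^0$ is interior to the projection of $\mathcal E$, so there is a Lagrange multiplier $y$. By Lemma 2.2 the optimal value is
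$$\inf_{(v,u)\in\mathcal E}\{v^Tu^0+y^T(u-u^0)\}\le\tau(K).$$
Hence $\tau(K^*)\le\tau(K)$, and equality follows by symmetry.

Next let $K''=K'\cap L$, regarded as a regular cone in its span. Take $v$ in its relative interior and $v'\in\operatorname{int}K'$. Choose $u_\epsilon$ and $H_\epsilon$ that are optimal for $v+\epsilon v'$ in $K'$. Since $u_\epsilon^Tv\le\tau(K')$, the restrictions of $u_\epsilon$ to the span of $K''$ are bounded. By (2.1), so are those of $H_\epsilon$.

A limit $(u,H)$ as $\epsilon\to0$ satisfies $u^Tv\le\tau(K')$ and $(y^THy)^{1/2}\le u^Ty$ on $K''$. It also satisfies $v+y\in K''$ for all $y$ in the span with $y^THy\le1$. As $K''$ contains no line, $H$ is positive definite. Thus $\tau(K'')\le\tau(K')$.

Finally, $K^*$ is isomorphic to the intersection of $(K'')^*$ with a subspace. The two facts just proved give $\tau(K)\le\tau(K'')$. □

## 3. The Path Following Algorithm

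In this section $\tau=\tau(K)$. Call $z$ *central* if
$$2z\in\mathcal E\quad\text{and}\quad g(z)\le2\tau.$$
We shall work with translates and positive multiples of $T$. They satisfy (1.2), and a Newton system for any of them is a Newton system for $T$ with a different right-hand side.

Let $T'$ be such a relation, and suppose we are given
$$z'\in T',\qquad 4z'\in\mathcal E,\qquad g(z')\le8\tau.\tag{3.1}$$
Let $J$ be the matrix with $J(v,u)=(u,v)$, so that $g(z)=\frac12z^TJz$. The matrix $G=2I+J$ is symmetric positive definite. One *phase* proceeds as follows.

Step 1: Choose $H$ satisfying (1.4) at $4z'$, and change coordinates so that $H=I$. Set $t=\lceil2^{13}\tau\rceil$, $y^0=0$ and $k=0$.

Step 2: Let $e^k$ minimize $\|e+y^k\|_{G^{-1}}$ over $e\in\mathcal E$. Set
$$w^k=(w_1^k,w_2^k)=G^{-1}(e^k+y^k).$$

Step 3: Solve one Newton system to obtain $\zeta^k=(v,u)\in T'$ with $u+v=w_1^k+w_2^k$.

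Step 4: Set $y^{k+1}=y^k+e^k-\zeta^k$ and increase $k$ by one. If $k<t$, return to Step 2.

Step 5: Let $\bar\zeta$ be the average of $\zeta^0,\dots,\zeta^{t-1}$. Output $(8\bar\zeta+z')/9$.

In the original coordinates, all $t$ systems have the same matrix $H$. We have to show that the average of the $\zeta^k$ has a small gap and lies close to $\mathcal E$. One estimate gives both.

**Lemma 3.1.** *Under (3.1), the output of a phase is a central point of $T'$.*

*Proof.* Fix $k$, and omit it from $e^k$, $w^k$ and $\zeta^k$. The optimality condition in Step 2 says that $e$ minimizes $w^Tz$ over $z\in\mathcal E$. By Lemma 2.2,
$$w^Te\le\tau+g(w).\tag{3.2}$$
Let $\delta=\zeta-Jw$. Step 3 gives $J\delta=-\delta$, and therefore
$$g(\zeta)=g(w)+w^T\delta-\tfrac12\|\delta\|^2.\tag{3.3}$$
Since $2w+Jw=e+y^k$, we have $y^k=2w-(e-Jw)$ and $y^{k+1}=2w-\delta$. Using (3.3) and then (3.2),
$$\begin{aligned}\|y^{k+1}\|^2-\|y^k\|^2&\le4w^Te-8g(w)-4w^T\delta+\|\delta\|^2\\&=4\big(w^Te-g(w)-g(\zeta)\big)-\|\delta\|^2\\&\le4\big(\tau-g(\zeta)\big).\end{aligned}$$
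Sum over $k$, use the convexity of $g$ on $T'$, and put $\rho=4\|y^t\|/t$. This yields
$$g(\bar\zeta)+t\rho^2/64\le\tau.\tag{3.4}$$

The average $\bar e$ of the $e^k$ lies in $\mathcal E$ by Lemma 2.1, and $\bar\zeta=\bar e-y^t/t$. By Step 1, the unit ball about $4z'$ lies in $K\times K^*$. Hence $\rho z'-y^t/t\in K\times K^*$, and (2.2) gives
$$\bar\zeta+\rho z'\in\mathcal E.\tag{3.5}$$
The point $(\bar\zeta+\rho z')/(1+\rho)$ of $T'$ therefore has a nonnegative gap. By convexity, $g(\bar\zeta)\ge-\rho g(z')\ge-8\rho\tau$. Now (3.4) gives
$$t\rho^2/64\le\tau(1+8\rho).$$
If $\rho>1/8$, the right side is less than $16\rho\tau$, which forces $t<2^{13}\tau$. Thus $\rho\le1/8$.

Let $z$ be the output. By (3.5) and (2.2), $\frac98z=\bar\zeta+z'/8\in\mathcal E$, so $2z\in\mathcal E$. By (3.4) and convexity, $g(z)\le(8\tau+8\tau)/9\le2\tau$. □

We first use phases to center the starting point, and then to reduce the gap.

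**Theorem 3.2.** *From a strictly feasible $z^0$, a feasible point with gap at most $\varepsilon g(z^0)$ is found in at most*
$$\lceil\log_2\chi(z^0)\rceil+1+\lceil\log_4(2/\varepsilon)\rceil$$
*phases. Moreover, $Q(K)\le\lceil2^{13}\tau\rceil$.*

*Proof.* Multiply $T$ and $z^0$ by a positive number so that $g(z^0)=\tau$. Choose $u^1$ with $(v^0,u^1)\in\mathcal E$ and $(u^1)^Tv^0\le\tau$. Let $\Delta=(0,u^1)$ and $T_\beta=T+\beta\Delta$. For $0\le\beta\le1$, the point $z^0+\beta\Delta$ lies in $T_\beta$ and has gap at most $2\tau$. For $\beta=1$ it is central.

Suppose $z$ is a central point of $T_\beta$. Then $z'=(z+z^0)/2$ lies in $T_{\beta/2}$, and $4z'\in\mathcal E$. On $K\times K^*$ the gap increases with the cone order, so
$$g(z')\le g\big((z+z^0+\beta\Delta)/2\big)\le2\tau.\tag{3.6}$$
One phase thus gives a central point of $T_{\beta/2}$.

Repeat this until $\beta\le1/\chi(z^0)$. Then $z^0-\beta\Delta\in K\times K^*$. The point $z'=(z+z^0-\beta\Delta)/2$ lies in $T$, and it satisfies $4z'\in\mathcal E$ and (3.6). One more phase gives a central point of $T$.

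If $z$ is a central point of $2^jT$, then $2z$ satisfies (3.1) for $2^{j+1}T$. After $j$ further phases we therefore have a central point of $2^jT$. Dividing it by $2^j$ gives a feasible point of $T$ with gap at most $2\cdot4^{-j}g(z^0)$. This proves the first claim.

Finally, given $v^0\in\operatorname{int}K$, choose $u^0$ with $z^0\in\mathcal E$ and $g(z^0)\le\tau$. The initial scaling factor is then at least one, so the scaled point is already central. A single phase halves the gap. □

## 4. The Lower Bound

Fix $z^0=(v^0,u^0)$ in the interior of $K\times K^*$. For a subspace $W\subset\mathbb R^m$, let
$$T_W=(v^0+W)\times(u^0+W^\perp).$$
This is the relation of (AVI) with $M=0$, $A=-I$, $b=0$, $q=u^0$ and $d=Bv^0$, where $B$ has full row rank and kernel $W$. For this class of problems, multiplying $u^0$ by a positive number only rescales the queries and the answers.

We choose $W$ while the algorithm runs. We maintain orthogonal subspaces $P$ and $R$, both initially zero. Every $W$ with $P\subset W\subset R^\perp$ will be consistent with all answers given so far. The undecided directions form the spaces
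$$Z=R^\perp/P,\qquad Z^*=P^\perp/R,$$
which are dual to each other under the pairing $\xi^T\eta$.

**Lemma 4.1.** *Each query $(H,r)$ determines a positive definite map $\hat H:Z\to Z^*$ and a vector $\hat r\in Z^*$ with the following property. Suppose $(\xi,\eta)\in Z\times Z^*$ satisfies*
$$\eta+\hat H\xi=\hat r,\qquad \x i^T\eta=0.$$
*Then $\xi$ and $\eta$ have representatives such that $P^+=P+\mathbb R\xi$ and $R^+=R+\mathbb R\eta$ are orthogonal, and $z^0+(\xi,\eta)$ answers the query for every $W$ with $P^+\subset W\subset(R^+)^\perp$.*

*Proof.* Let
$$\mathcal A=\{(\xi,\eta)\in R^\perp\times P^\perp\mid\eta+H\xi=r-u^0-Hv^0\}.$$
The map $(\xi,\eta)\mapsto\eta+H\xi$ is injective on the $m$-dimensional space $P\times P^\perp$, so it maps that space onto $\mathbb R^m$. Hence $\mathcal A$ is an affine set of dimension $m-\dim P-\dim R=\dim Z$.

The difference of two distinct points of $\mathcal A$ satisfies
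$$\Delta\xi^T\Delta\eta=-\Delta\xi^TH\Delta\xi<0.$$
Thus $\mathcal A$ projects bijectively onto $Z$. Its image in $Z\times Z^*$ has the form $\{\eta+\hat H\xi=\hat r\}$ with $\hat H$ positive definite. Take the representatives that lie in $\mathcal A$. □

When $\hat r=0$ we use the zero classes, and $P$ and $R$ do not change. The next lemma states what we need when the algorithm stops.

**Lemma 4.2.** *Suppose that after the last query there are $\bar v\in K\cap(v^0+R^\perp)$ and $\bar u\in K^*\cap(u^0+P^\perp)$ with*
$$\bar v^Tu^0+\bar u^Tv^0<g(z^0)/2.$$
*Then the algorithm fails to halve the gap for some $W$ with $P\subset W\subset R^\perp$.*

*Proof.* Let the output be $z^0+(\xi,\eta)$. If $\xi\notin P$, it is infeasible for $W=P$. If $\eta\notin R$, it is infeasible for $W=R^\perp$. Otherwise, if it is feasible, its gap is
$$g(z^0)+\xi^Tu^0+\eta^Tv^0=g(z^0)+\xi^T\bar u+\eta^T\bar v\ge g(z^0)-\bar u^Tv^0-\bar v^Tu^0.$$
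This exceeds $g(z^0)/2$. □

We shall build $\bar v$ and $\bar u$ from contact vectors of an optimal pair of ellipsoids.

**Lemma 4.3.** *After a change of coordinates, there are finitely many unit vectors $a_i\in K$ and $c_j\in K^*$, and positive weights $\alpha_i$ and $\beta_j$, such that*
$$\sum_i\alpha_ia_i=v^0,\qquad c_j^Tv^0=1,$$
$$\sum_i\alpha_ia_ia_i^T=\sum_j\beta_jc_jc_j^T,\qquad \sum_i\alpha_i=\sum_j\beta_j=\tau(v^0).$$

*Proof.* Let $u$ and $H$ attain $\tau(v^0)$, and choose coordinates in which $H=I$. Consider the unit vectors $a\in K$ with $u^Ta=1$, and the unit vectors $c\in K^*$ with $c^Tv^0=1$. The pairs
$$(aa^T,-a),\qquad(-cc^T,0),\qquad(0,v^0)$$
form a compact set. We claim that its convex hull contains zero.

If not, there are a symmetric matrix $Y$ and a vector $y$ such that
$$a^TYa<y^Ta,\qquad c^TYc>0,\qquad y^Tv^0<0$$
for all these $a$ and $c$. Put $H_\epsilon=I+2\epsilon Y$ and $u_\epsilon=u+\epsilon y$. Uniformly over all unit vectors $a\in K$ and $c\in K^*$,
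$$\begin{aligned}u_\epsilon^Ta-\|a\|_{H_\epsilon}&=(u^Ta-1)+\epsilon(y^Ta-a^TYa)+O(\epsilon^2),\\ c^Tv^0-\|c\|_{H_\epsilon^{-1}}&=(c^Tv^0-1)+\epsilon\,c^TYc+O(\epsilon^2).\end{aligned}$$
In each line the first term is nonnegative, and the coefficient of $\epsilon$ is positive wherever the first term vanishes. By compactness, both lines are nonnegative for small $\epsilon>0$. Then $(v^0,u_\epsilon)\in\mathcal E$ and $u_\epsilon^Tv^0<\tau(v^0)$, a contradiction.

So there are nonnegative weights $\alpha_i,\beta_j,\lambda$, not all zero, with $\sum\alpha_ia_ia_i^T=\sum\beta_jc_jc_j^T$ and $\sum\alpha_ia_i=\lambda v^0$. Take the trace of the first equation and multiply the second by $u^T$. This gives $\sum\beta_j=\sum\alpha_i=\lambda\tau(v^0)$. Hence $\lambda>0$, and we normalize so that $\lambda=1$. □

Whatever the query, we can give an answer that is strongly correlated, with both signs, with some vectors from two prescribed families.

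**Lemma 4.4.** *Let $\hat H$ be a positive definite matrix and let $\hat r\ne0$. Let $f$ and $h$ be random unit vectors on finite probability spaces, with*
$$\mathbb E\,ff^T=\mathbb E\,hh^T=\Omega,\qquad \|\Omega\|\le1/\vartheta,\qquad\vartheta\ge10^8.$$
*In each space, exclude an event of probability at most $10^{-3}$. Then there are non-excluded outcomes $f_1,f_2,h_1,h_2$ and nonzero vectors $\xi,\eta$ such that $\eta+\hat H\xi=\hat r$, $\xi^T\eta=0$, and*
$$\eta^Tf_1,\ -\eta^Tf_2\ge\frac{\|\eta\|}{20},\qquad \xi^Th_1,\ -\xi^Th_2\ge\frac{\|\xi\|}{20},\qquad|f_i^Th_j|\le\frac{100}{\sqrt\vartheta}.$$

*Proof.* For $\gamma>0$, the matrix $\Lambda=(\gamma I+\hat H)^{-1}(\gamma I-\hat H)$ has norm less than one. It tends to $-I$ as $\gamma\to0$ and to $I$ as $\gamma\to\infty$. Choose $\gamma$ so that $\operatorname{tr}(\Lambda\Omega)=0$. Let $e$ be the unit vector in the direction of $(\gamma I+\hat H)^{-1}\hat r$.

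Draw $f_1,f_2,h_1,h_2$ independently. The variables $f^T\Lambda f$ and $h^T\Lambda h$ lie in $[-1,1]$ and have mean zero. By Markov's inequality, the four conditions
$$f_i^T\Lambda f_i\le\tfrac12,\qquad h_i^T\Lambda h_i\ge-\tfrac12\qquad(i=1,2)\tag{4.1}$$
hold together with probability at least $1/81$.

Consider the 22 cross terms $w^Tw'$, $w^T\Lambda w'$ and $w^Te$, where $w$ and $w'$ are different draws. Each has second moment at most $1/\vartheta$. Except with probability $0.0022$, all have absolute value at most $\omega=100/\sqrt\vartheta\le0.01$. Since $0.0022+0.004<1/81$, some non-excluded outcomes satisfy these bounds and (4.1). Fix such outcomes.

Let $\phi=f_2-f_1+h_1-h_2$, so that $0<\|\phi\|\le2.1$. Since $\|\Lambda\phi\|<\|\phi\|$, there is $\theta\in(0,4.2]$ for which $y=\Lambda\phi+\theta e$ has the same norm as $\phi$. Put
$$\xi=\kappa(y+\phi),\qquad\eta=\kappa\gamma(y-\phi).$$
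Then $\xi^T\eta=0$ and $\eta+\hat H\xi=\kappa\theta(\gamma I+\hat H)e$. The latter equals $\hat r$ for a suitable $\kappa>0$.

By (4.1),
$$f_1^T(y-\phi)\ge1-f_1^T\Lambda f_1-6\omega-\theta\omega\ge0.39.$$
The same bound holds for $-f_2^T(y-\phi)$, $h_1^T(y+\phi)$ and $-h_2^T(y+\phi)$. As $\|y\pm\phi\|\le4.2$, the lemma follows. □

**Theorem 4.5.** *Let $\tau=\tau(v^0)$. Any deterministic algorithm that uses at most $10^{-8}\sqrt\tau$ Newton systems fails to halve the gap from $z^0$ for some $T_W$.*

*Proof.* If no system is solved, apply Lemma 4.2 with $\bar v=\bar u=0$. We may therefore assume $\tau\ge10^{16}$. Scale $u^0$ so that $g(z^0)=\tau$.

*The invariants.* We maintain finite families of nonzero vectors $v_i\in K$ and $u_j\in K^*$. Their sums are $V$ and $U$, and we put $\Phi=U^TV$.

Initially the first family consists of the vectors $\alpha_ia_i$ of Lemma 4.3, indexed by a set $\mathcal I$. The second consists of the vectors $\beta_jc_j$ together with $u_0=u^0$. These give $\Phi=2\tau$. Add a few small vectors of the respective cones so that each family spans $\mathbb R^m$. Denote the resulting sums by $V^0$ and $U^0$, and make the added vectors so small that $\Phi^0=(U^0)^TV^0\le5\tau/2$.

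At each query we add elements of the respective cones to the existing vectors, and we *append* one new vector to each family. Let $V^a$ and $U^a$ be the current sums of the appended vectors. After $k$ queries the following will hold.

(i) The $v_i$ span $R^\perp$, and the $u_j$ span $P^\perp$.

(ii) In each family, all changes made to the initial vectors lie in one subspace of dimension at most $2k$.

(iii) $\bar v:=V^a-\sum_{i\in\mathcal I}(v_i-\alpha_ia_i)\in K$ and $\bar u:=U^a-(u_0-u^0)\in K^*$.

(iv) $\Phi\le\Phi^0+3\cdot10^7k\sqrt\tau$.

These statements imply the theorem. By (i), $\bar v-v^0\in R^\perp$ and $\bar u-u^0\in P^\perp$. Also $\bar v\le_KV-V^0$ and $\bar u\le_{K^*}U-U^0$. For $k\le10^{-8}\sqrt\tau$ we obtain
$$\bar v^Tu^0+\bar u^Tv^0\le(V-V^0)^TU^0+(U-U^0)^TV^0\le\Phi-\Phi^0\le0.3\,\tau,$$
and Lemma 4.2 applies.

Assume now that (i)–(iv) hold for some $k<10^{-8}\sqrt\tau$. Then $\Phi\le3\tau$. Reduce the next query by Lemma 4.1. If $\hat r=0$ we change nothing, so suppose $\hat r\ne0$.

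*Choice of coordinates.* Both $V$ and $U$ are interior points. Hence the nonnegative matrix $S_{ij}=v_i^Tu_j$ has positive row sums $\rho_i=v_i^TU$ and positive column sums $\sigma_j=u_j^TV$. Put
$$\tilde S_{ij}=S_{ij}/\sqrt{\rho_i\sigma_j},\qquad\vartheta=\|\tilde S\|_*.$$
By (ii), a submatrix of $S$ exceeds $(\alpha_i\beta_ja_i^Tc_j)$ by a nonnegative matrix of rank at most $4k$. Lemma C.2 gives
$$\|\tilde S\|\le1,\qquad\vartheta\ge\tau/96-4k\ge\tau/100.\tag{4.2}$$

Let $\hat v_i\in Z$ and $\hat u_j\in Z^*$ be the classes of our vectors. By (i), the matrices $\sum\hat v_i\hat v_i^T/\rho_i$ and $\sum\hat u_j\hat u_j^T/\sigma_j$ are positive definite. We can therefore choose dual bases of $Z$ and $Z^*$ in which they equal the same matrix $\Sigma$. Norms on $Z$ and $Z^*$ will refer to these bases. By Lemma C.1 and (4.2), $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma=\vartheta$.

*The answer.* Draw $i$ with probability $\|\hat v_i\|^2/(\rho_i\vartheta)$, and put $f=\hat v_i/\|\hat v_i\|$. Then $\mathbb E\,ff^T=\Sigma/\vartheta$. The second moment of $\rho_i/\|\hat v_i\|$ is at most $\Phi/\vartheta$. We exclude the event
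$$\rho_i/\|\hat v_i\|>32\sqrt{\Phi/\vartheta},$$
which has probability less than $10^{-3}$. Define $h$ and its excluded event from the $u_j$ in the same way. Lemma 4.4 supplies $\xi$ and $\eta$, and we answer as in Lemma 4.1.

*The update.* Let $i_1,i_2$ be the indices that produced $f_1,f_2$. Let $b_1,b_2\in K$ be the positive multiples of $v_{i_1},v_{i_2}$ for which
$$\eta^Tb_1=\|\eta\|=-\eta^Tb_2.$$
Then $b_l\le_K20\,v_{i_l}/\|\hat v_{i_l}\|$ for $l=1,2$. Put $t_i=\eta^Tv_i/\|\eta\|$. Since $\|\Sigma\|\le1$,
$$\sum_i|t_i|\le\Big(\sum_it_i^2/\rho_i\Big)^{1/2}\Big(\sum_i\rho_i\Big)^{1/2}\le\sqrt\Phi.\tag{4.3}$$
Replace each $v_i$ by $v_i+t_i^-b_1+t_i^+b_2$, and append $v_*=\sqrt\Phi\,(b_1+b_2)$. Update the second family in the same way, using $\xi$, and call its appended vector $u_*$.

All vectors of the new first family lie in $(R^+)^\perp$. Any element of $(R^+)^\perp$ is a linear combination of the old $v_i$. It differs from the same combination of the new $v_i$ by a combination of $b_1,b_2$ that is orthogonal to $\eta$, hence by a multiple of $v_*$. The same argument applies to the second family, which proves (i). Statement (ii) is clear. By (4.3), the sum of all corrections to the $v_i$ is $\le_Kv_*$, and likewise for the $u_j$. This proves (iii).

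It also follows that $V$ and $U$ increase by at most $2v_*$ and $2u_*$ in the cone orders. The bound on the $b_l$ and the excluded events give
$$v_*^TU,\ u_*^TV\le1280\,\Phi/\sqrt\vartheta.$$
The last inequality of Lemma 4.4 gives $v_*^Tu_*\le160000\,\Phi/\sqrt\vartheta$. By (4.2), $\Phi$ increases by at most
$$2v_*^TU+2u_*^TV+4v_*^Tu_*\le10^6\,\Phi/\sqrt\vartheta\le3\cdot10^7\sqrt\tau.$$
This proves (iv). □

Theorems 3.2 and 4.5 prove Theorem 1.1 except for its last sentence, which follows from Corollary A.3 and Theorem B.2.

## 5. Conclusion

On every regular cone, the deterministic cost of halving the gap lies between constant multiples of $\sqrt{\tau(K)}$ and $\tau(K)$ Newton systems, and both extremes occur. The upper bound can be sustained for every further digit of accuracy. The lower bound uses only $M=0$. Hence passing from conic linear programs to arbitrary monotone affine operators can at most square this cost, up to a constant factor.

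We have not determined where a given cone lies between the two bounds. Nor have we treated randomized algorithms or the cost of projecting onto $\mathcal E$.

## Appendix A. Cones Attaining the Lower Bound

We first state the usual barrier bound [13] in our model.

**Lemma A.1.** *If $K$ has a $\nu$-logarithmically homogeneous self-concordant barrier $F$, then $Q(K)=O(\sqrt\nu)$.*

*Proof.* For $(v,u)\in T$ with $v\in\operatorname{int}K$, and for $\mu>0$, put
$$\lambda=\|u/\mu+F'(v)\|_{F''(v)^{-1}}.$$
We start at $u=-F'(v)$ with $\mu=1$, where $\lambda=0$ and the gap is $\nu$.

Suppose $\lambda\le1/4$. One Newton system gives $(v+\Delta v,u+\Delta u)\in T$ with
$$(u+\Delta u)/\mu+F'(v)+F''(v)\Delta v=0.$$
From $\Delta u^T\Delta v\ge0$ we get $\|\Delta v\|_{F''(v)}\le\lambda$. By self-concordance, the new value of $\lambda$ is at most $(\lambda/(1-\lambda))^2\le1/9$. Since $\|F'(v)\|_{F''(v)^{-1}}=\sqrt\nu$, we may divide $\mu$ by $1+1/(8\sqrt\nu)$ and still have $\lambda\le1/4$.

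Such a point is feasible, and its gap is at most $2\mu\nu$. We reach $\mu\le1/4$ after $O(\sqrt\nu)$ steps. □

**Lemma A.2.** *Suppose $a_1,\dots,a_k\in K$ and $c_1,\dots,c_k\in K^*$ satisfy $a_i^Tc_i=1$, and $a_i^Tc_j=0$ for $i<j$. Then $\tau(K)\ge k$.*

*Proof.* Fix $v'\in\operatorname{int}K$, and let $v=\sum_i\epsilon^ia_i+\epsilon^{k+1}v'$. Then $v^Tc_i=\epsilon^i(1+O(\epsilon))$. Let $u$ and $H$ attain $\tau(v)$. Hadamard's inequality and (2.1) give
$$1=\det(a_i^Tc_j)\le\prod_i\|a_i\|_H\|c_i\|_{H^{-1}}\le(1+O(\epsilon))\prod_i\epsilon^iu^Ta_i.$$
The last product is at most $(\tau(K)/k)^k$, because its factors sum to at most $u^Tv$. Let $\epsilon\to0$. □

**Corollary A.3.** *Every regular polyhedral cone in $\mathbb R^m$ has $\tau(K)=m$ and $Q(K)=\Theta(\sqrt m)$. The cone of symmetric positive semi-definite matrices of order $k$ has $\tau(K)=k$ and $Q(K)=\Theta(\sqrt k)$.*

*Proof.* In the polyhedral case, take faces $\{0\}=F_0\subset\dots\subset F_m=K$ with $\dim F_i=i$. Let $a_i$ be relatively interior to $F_i$, and let $c_i\in K^*$ expose $F_{i-1}$, scaled so that $a_i^Tc_i=1$. In the matrix case, let $a_i=c_i$ be the $i$th diagonal matrix unit.

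These cones have barriers with parameters $m$ and $k$, respectively. Now combine (2.3), Lemmas A.1 and A.2, and Theorem 4.5. □

## Appendix B. Cones Attaining the Upper Bound

For $2\le p\le3$, let
$$K_p=\{(t,y)\in\mathbb R\times\mathbb R^N\mid\|y\|_p\le t\},\qquad D=N^{1/2-1/p}.$$
The dual cone is defined in the same way by the conjugate exponent $p'$. Implied constants in this appendix are absolute. The count $D$ also appears in the $\ell_p$ regression algorithm of [4], and the estimate (B.1) below is a basic tool in [1].

**Lemma B.1.** *We have $\tau(K_p)=O(D)$.*

*Proof.* For real $a$ and $h$, uniformly in $2\le p\le3$,
$$|a+h|^p-|a|^p-p|a|^{p-2}ah=\Theta\big(|a|^{p-2}h^2+|h|^p\big).\tag{B.1}$$
Indeed, the left side equals $p(p-1)h^2\int_0^1(1-\lambda)|a+\lambda h|^{p-2}d\lambda$. The upper bound is immediate. For the lower bound, note that $|a+\lambda h|\ge\max(|a|,|h|)/16$ on a subset of $[0,\frac12]$ of measure at least $\frac14$.

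By scaling, it suffices to consider $v=(1,a)$ with $\delta=1-\|a\|_p^p\in(0,1]$. Put $a_i^*=|a_i|^{p-2}a_i$. Write a general vector as $w=(t,ta+h)$, and define
$$\ell(w)=t\delta-h^Ta^*,$$
$$\|w\|_H^2=t^2+\frac{(h^Ta^*)^2}{\delta^2}+\frac1\delta\sum_i|a_i|^{p-2}h_i^2+\frac{\|h\|^2}{\delta^{2/p}}.$$
For $t>0$, (B.1) gives
$$t^p-\|ta+h\|_p^p=t^p\delta-pt^{p-1}h^Ta^*-\Theta\Big(t^{p-2}\sum_i|a_i|^{p-2}h_i^2+\|h\|_p^p\Big).\tag{B.2}$$
Adding $v$ to $w$ increases $t$ by one and leaves $h$ unchanged. Since $\|h\|_p\le\|h\|$, (B.2) shows that $v+w\in K_p$ whenever $\|w\|_H$ is below a small absolute constant.

For $w\in K_p$, Hölder's inequality gives
$$\ell(w)=t-(ta+h)^Ta^*\ge t\big(1-(1-\delta)^{1-1/p}\big)\ge t\delta/2.$$
Suppose also that $\ell(w)\le\delta$. Then $t\le2$ and $|h^Ta^*|\le2\delta$. Applying (B.2) to $v+w\in K_p$ yields
$$\sum_i|a_i|^{p-2}h_i^2+\|h\|_p^p=O(\delta).$$
As $\|h\|\le D\|h\|_p$, we get $\|w\|_H=O(D)$. By homogeneity, $\|w\|_H=O(D\ell(w)/\delta)$ on all of $K_p$.

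Thus (1.4) holds for a constant multiple of $H$, with $u$ a constant multiple of $D\ell/\delta$. Since $\ell(v)=\delta$, we have $\tau(v)=O(D)$. □

When $p$ is close to 2 and $N$ is very large, the corrections made by the resisting oracle can be arranged to add in squares.

**Theorem B.2.** *For every $D\ge1$ there are $N$ and $p\in[2,3]$ with $N^{1/2-1/p}=D$ and $Q(K_p)>10^{-5}D$. For these cones, both $Q(K_p)$ and $\tau(K_p)$ are $\Theta(D)$.*

*Proof.* Let $N=l\,2^l$, and divide the coordinates of $\mathbb R^N$ into $l$ blocks of size $2^l$. Define $p$ by $N^{1/2-1/p}=D$. We fix $D$ and let $l\to\infty$, so that $p\to2$. All terms $o(1)$ below are uniform in the algorithm and in $u^0$.

Let $v^0=(1,0)$, and let $u^0\in\operatorname{int}K_p^*$ be arbitrary, scaled so that $g(z^0)=1$. Consider an algorithm that makes $k\le10^{-5}D$ queries.

Define two random unit vectors in $\{0\}\times\mathbb R^N$. The vector $f^\circ$ has independent symmetric entries $\pm2^{-l/2}$ on a uniformly chosen block, and is zero elsewhere. The vector $h^\circ$ is a uniformly chosen coordinate vector. Both have second moment matrix $\operatorname{diag}(0,I)/N$. Moreover,
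$$\|f^\circ\|_p=(1+o(1))/D,\qquad\|h^\circ\|_{p'}=1.$$

We maintain $P$ and $R$ as in Section 4, and vectors $\bar v,\bar u$ such that
$$a=v^0-\bar v\in R^\perp,\qquad c=u^0-\bar u\in P^\perp,\qquad\Phi:=a^Tc=(7/8)^2+o(1).$$
Initially $\bar v=\bar u=(1/8,0)$.

Consider a query with $\hat r\ne0$. Identify both $Z$ and $Z^*$ with $(P+R)^\perp$. Let $\hat a,\hat c$ be the orthogonal projections of $a,c$ onto this space. On it, define the positive definite matrix
$$G=\frac D\Phi\,\hat c\hat c^T+I-\frac{\hat a\hat a^T}{\|\hat a\|^2}.$$
We give $Z$ the norm $\|\cdot\|_G$ and $Z^*$ the dual norm. Since $G\hat a=D\hat c$,
$$\|\hat a\|_G^2=D\Phi\le D,\qquad\|\hat c\|_{G^{-1}}^2=\Phi/D\le1/D.\tag{B.3}$$

Let $\Pi$ be the orthogonal projector onto $(P+R+\mathbb Ra+\mathbb Rc)^\perp$. This subspace has codimension at most $2k+2$, and $G$ is the identity on it. Reweight the two probability spaces in proportion to $\|\Pi f^\circ\|^2$ and $\|\Pi h^\circ\|^2$, and put
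$$f=\Pi f^\circ/\|\Pi f^\circ\|,\qquad h=\Pi h^\circ/\|\Pi h^\circ\|.$$
These vectors have the same second moment matrix, of norm at most $1/(N-2k-2)$.

Before reweighting, $\|f^\circ-\Pi f^\circ\|^2$ and $\|h^\circ-\Pi h^\circ\|^2$ have mean at most $(2k+2)/N$. Reweighting multiplies probabilities by at most $1+o(1)$. By excluding events of probability $o(1)$, we may therefore assume that $\|f-f^\circ\|$ and $\|h-h^\circ\|$ are $o(1)$. We may also assume that the block of $f^\circ$ and the coordinate of $h^\circ$ have not been used before.

For large $l$, answer the query by Lemmas 4.4 and 4.1. Add $\alpha f_1$ to $\bar v$ and $\beta h_1$ to $\bar u$, where
$$\alpha=\frac{\eta^Ta}{\eta^Tf_1},\qquad\beta=\frac{\xi^Tc}{\xi^Th_1}.$$
This restores the two orthogonality conditions. By (B.3), $|\alpha|\le20\sqrt D$ and $|\beta|\le20/\sqrt D$. The value of $\Phi$ changes by $\alpha\beta f_1^Th_1=o(1)$.

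On each side, the corrections have disjoint supports up to errors of Euclidean norm $o(1)$. These errors are also $o(1)$ in the $p$-norm and the $p'$-norm, because $D$ is fixed. At the end, the first coordinates of $\bar v$ and $\bar u$ are $1/8+o(1)$. Their remaining parts have $p$-norm and $p'$-norm, respectively, at most
$$20\sqrt{k/D}+o(1)<0.07.$$
Thus $\bar v\in K_p$ and $\bar u\in K_p^*$, and
$$\bar v^Tu^0+\bar u^Tv^0\le\tfrac14+\tfrac18+o(1)<\tfrac12.$$
Lemma 4.2 gives $Q(K_p)>10^{-5}D$. The last assertion follows from Lemma B.1 and Theorem 3.2. □

## Appendix C. A Property of Nonnegative Matrices

**Lemma C.1.** *If $FF^T=GG^T=\Sigma$, then the nonzero singular values of $F^TG$ are the nonzero eigenvalues of $\Sigma$.*

*Proof.* We have $(F^TG)(F^TG)^T=F^T\Sigma F=(F^TF)^2$, and $F^TF$ has the same nonzero eigenvalues as $\Sigma$. □

**Lemma C.2.** *Let $a_i,c_j,\alpha_i,\beta_j$ be as in Lemma 4.3, with $\tau=\tau(v^0)$. Let $S$ be a nonnegative matrix with positive row sums $\rho_i$, positive column sums $\sigma_j$, and total sum at most $3\tau$. Suppose that a submatrix of $S$ equals $(\alpha_i\beta_ja_i^Tc_j)$ plus a nonnegative matrix of rank at most $k$. Then the matrix $\tilde S_{ij}=S_{ij}/\sqrt{\rho_i\sigma_j}$ satisfies*
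$$\|\tilde S\|\le1,\qquad\|\tilde S\|_*\ge\tau/96-k.$$

*Proof.* By the Cauchy–Schwarz inequality,
$$x^T\tilde Sy\le\Big(\sum_{i,j}S_{ij}x_i^2/\rho_i\Big)^{1/2}\Big(\sum_{i,j}S_{ij}y_j^2/\sigma_j\Big)^{1/2}=\|x\|\,\|y\|.$$
This proves the first bound.

Let $Y_{ij}=\alpha_i\beta_ja_i^Tc_j/\sqrt{\rho_i\sigma_j}$. This nonnegative matrix is dominated entrywise by a submatrix of $\tilde S$, so $\|Y\|\le1$. It differs from that submatrix by a matrix of rank at most $k$. Interlacing of singular values therefore gives
$$\|\tilde S\|_*\ge\|Y\|_*-k.$$

Let $F$ and $G$ have columns $\sqrt{\alpha_i}\,a_i$ and $\sqrt{\beta_j}\,c_j$. Then $\|F\|_F^2=\|G\|_F^2=\tau$, and $\|F^TG\|_*=\tau$ by Lemma C.1.

Let $\Pi$ be the coordinate projector onto the indices $i$ with $\rho_i\le48\alpha_i$. Let $\Pi'$ be the projector onto the indices $j$ with $\sigma_j\le48\beta_j$. In each case, the omitted weights sum to at most $3\tau/48=\tau/16$. Hence
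$$\|\Pi F^TG\Pi'\|_*\ge\tau-\|F(I-\Pi)\|_F\|G\|_F-\|F\|_F\|G(I-\Pi')\|_F\ge\tau/2.$$
The matrix $\Pi F^TG\Pi'$ is obtained from $Y$ by multiplying its rows and columns by numbers in $[0,\sqrt{48}]$. Therefore $\|Y\|_*\ge\tau/96$. □
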